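# Competitive Interactive Top-k Query: Four Attributes Are Tractable, Five Are Conditionally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—The interactive top-k query returns $s$ of a user's $k$ best tuples by asking the user to compare pairs of tuples. Its known guarantees are stated for the worst dataset or for a random user. We ask whether a polynomial-time algorithm can compete with OPT, the fewest questions that suffice for every user *on the given dataset*. We assume linear utilities without ties, correct answers, deterministic algorithms, and $n$ tuples with a fixed number $d$ of attributes. For $d\le 4$, we achieve $O(\mathrm{OPT}\log n)$ questions for all $k$ and $s$. For every fixed $d$, we achieve $O((\mathrm{OPT}+\min\{s-1,k-s\})\log n)$. For $d\ge5$, we embed the Minimum Union problem into the query. Under the Almost-Exponential Time Hypothesis, this rules out a ratio of $2^{(\log n)^{1-\varepsilon}}$ at $s=k/2$, although $s=1$ and $s=k$ both admit ratio $O(\log n)$. Under the Hypergraph Dense versus Random conjecture, the linear additive term cannot be lowered to any smaller power.

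**Index Terms**—interactive query, top-k query, competitive analysis, hardness of approximation.

## 1 INTRODUCTION

Suppose that a shop wants to hand each customer a shortlist of ten laptops, all among that customer's twenty favorites. The shop knows its catalogue but not the customer's taste, so it shows two laptops at a time and records which one wins. Wang et al. [1] formalized this task as the *Interactive Top-k Query (ITQ)*: return any $s$ of the top-$k$ tuples after as few questions as possible.

How few is possible depends on the catalogue. If ten laptops dominate all others, no question is needed. A bound for the worst catalogue therefore says little to the shop, which would like to match the best strategy for its own. We study whether this can be done in polynomial time.

The difficulty comes from the feature that distinguishes ITQ from earlier queries. When $s=1$, a user has $k$ acceptable answers, and when $s=k$, only one. In between there are $\binom ks$, and some are much cheaper to verify than others, because their tuples can share questions. We show that the number of attributes governs whether such an answer can be found efficiently.

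**Contributions.** Let OPT be the optimal worst-case number of questions for the given dataset, $k$ and $s$. Throughout, $d$ is fixed, users are linear, tie-free and truthful, and algorithms are deterministic and always correct.

- For $d\le4$, we give a polynomial-time algorithm that asks $O(\mathrm{OPT}\log n)$ questions for all $k$ and $s$ (Theorem 1).
- For every $d$, we give one that asks $O((\mathrm{OPT}+\min\{s-1,k-s\})\log n)$ questions (Theorem 2). If the output may fall short by $\varepsilon(k-s)$ tuples, then $O(\varepsilon^{-1}\mathrm{OPT}\log n)$ questions suffice (Theorem 3).
- For $d\ge5$, we reduce Minimum Union on arbitrary set systems to ITQ (Theorem 4). Under the Almost-Exponential Time Hypothesis, Theorem 1 therefore fails with five attributes (Corollary 2). Under the Hypergraph Dense versus Random conjecture, the additive term of Theorem 2 has the optimal exponent (Corollary 3).

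These results classify the complexity of the query. The polynomials and constants are large, and we report no experiments.

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 give the algorithms, Section 6 gives the reduction, and Section 7 concludes. All proofs are in the appendix.

## 2 RELATED WORK

Earlier work falls into two groups: *interactive queries* and *decision tree optimization*.

In the first group, [2] treats $s=1$ and [1] treats general $s$. The latter proves that some datasets need $\Omega(\log\frac n{k-s+1})$ questions, and that $O(\log\frac{nk}{(k-s+1)^2})$ suffice for $d=2$. Its $O(kd\log n)$ expected bound for larger $d$ is derived, following [3], for a user spread nearly uniformly over the possible rankings. Kane et al. [4] study comparisons for labeling points by a half-space. They show that few comparisons suffice when coordinates are short, whereas linearly many can be needed in $\mathbb R^3$ otherwise. None of these bounds is relative to the optimum for a given ITQ instance.

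In the second group, logarithmic approximations are known when every hypothesis has one correct output [5], which covers $s=k$. With several correct outputs, the problem is called decision region determination [6]. For expected cost and $m$ hypotheses, Navidi et al. [7] obtain ratio $O(\log m+\min\{a,r\log a\})$. Here $a$ is the size of the largest region, and $r$ bounds the number of regions containing a hypothesis. In ITQ, $r=\binom ks$, and there can be exponentially many regions. Our ratio for $d\le4$ is independent of $r$, and our algorithms never list the regions.

We borrow several ideas. Testing the majority hypothesis with a small specifying set goes back to Moshkov and Hegedüs [8]. Rounding hitting sets by $\varepsilon$-nets is from [9], [10]. The heavy/light rounding of partial covers is from [11], and Lemma 3 uses the standard analysis of randomized incremental constructions [12], [13]. Our reduction uses the exponential scaling of Kane et al. [4] and the squared quadratics that show cyclic polytopes to be neighborly [14]. The main new steps are the constant-size links of Section 4 and the cancellation gadget of Section 6.

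## 3 PROBLEM DEFINITION & CERTIFICATES

The input is a set $\mathcal D$ of $n$ distinct rational points in $(0,1]^d$, with $d\ge2$, and integers $1\le s\le k\le n$. A *user* is a vector $\boldsymbol u$ in
$$\mathcal U=\Big\{\boldsymbol u\in\mathbb R^d_{>0} : \textstyle\sum_i u[i]=1\Big\}$$
for which the utilities $\boldsymbol u\cdot\boldsymbol p$, $\boldsymbol p\in\mathcal D$, are distinct. A *question* is a pair of points of $\mathcal D$, and the user names the one with higher utility.

Each user induces a *ranking* of $\mathcal D$. Let $\Pi$ be the set of these rankings, and let $\mathrm{Top}(v)$ be the first $k$ points of $v\in\Pi$. Rankings correspond to cells in an arrangement of at most $\binom n2$ hyper-planes. Thus $|\Pi|\le n^{2d}$, and we can list $\Pi$, with a user $\boldsymbol u_v$ for each $v$, in polynomial time. Constants in $O(\cdot)$ may depend on $d$.

Duplicating an attribute leaves $\Pi$ unchanged. Hence algorithms carry over to smaller $d$, and hardness carries over to larger $d$.

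### 3.1 Problem Competitive ITQ

An algorithm is *correct* if it returns $s$ of the top-$k$ points for every user. Let $\mathrm{OPT}=\mathrm{OPT}(\mathcal D,k,s)$ be the least worst-case number of questions of a correct algorithm on this input, with no limit on computation. An algorithm is *efficient* if its running time is polynomial in the bit length of the input.

**Problem 1 (Competitive ITQ).** Find an efficient correct algorithm whose number of questions is close to OPT on every input.

We have $\mathrm{OPT}=0$ exactly when $s$ points lie in every $\mathrm{Top}(v)$. Our algorithms test this first, so in analyzing them we assume $\mathrm{OPT}\ge1$.

### 3.2 Certificates

Let $\mathrm{Dis}(v,w)$ be the set of pairs that $v$ and $w$ order differently.

**Definition 1.** Let $w\in\Pi$ and $S\subseteq\mathrm{Top}(w)$. A *fractional certificate* of $S$ at $w$ is a non-negative weighting $x$ of the pairs such that
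$$x(\mathrm{Dis}(v,w))\ge1\quad\text{for every }v\in\Pi\text{ with }S\not\subseteq\mathrm{Top}(v).$$
Its total weight is $|x|$. A set $Q$ of pairs is a *certificate* if its indicator $\mathbf 1_Q$ is a fractional certificate.

Thus $S$ is a valid output for any user who answers a certificate as $w$ does.

**Lemma 1.** The questions that a correct algorithm asks a user with ranking $w$ form a certificate of its output at $w$. In particular, every $w$ has an $s$-set $S^*$ with a certificate $Q^*$ of size at most OPT.

Conversely, fractional certificates yield an interactive algorithm. Suppose that every $w$ has a set $S_w$ with a fractional certificate of weight at most $\tau$. Algorithm 1 asks a balanced question whenever one exists. Otherwise, it tests the majority ranking.

**Algorithm 1: CERTIFY**

1. Set $V\leftarrow\Pi$ and $B\leftarrow\max\{\lceil\tau\rceil,d\}$. After every answer, delete from $V$ the rankings that contradict it.
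2. While some pair is ordered each way by at least $|V|/B$ rankings in $V$, ask it.
3. Let $w$ order every pair as the majority of $V$ does. Round its fractional certificate to a certificate $Q_w$ of size $O(B\log B)$, and ask $Q_w$.
4. If all these answers agree with $w$, return $S_w$. Otherwise, go to step 2.

**Lemma 2.** In step 3, $w\in\Pi$. Given the sets $S_w$ and their fractional certificates, CERTIFY is efficient, asks $O((\tau+1)\log n)$ questions, and returns a set $S_w$ contained in the user's top-$k$.

The remaining task involves no interaction. For a known ranking $w$, we must find an $s$-set with a light fractional certificate.

Fix $w$, and let $\boldsymbol p_1,\dots,\boldsymbol p_k$ be its top points in order. Call $\boldsymbol p_s,\dots,\boldsymbol p_k$ the *pivots*. For a pivot $\boldsymbol z$, let $x^{\boldsymbol z}$ be a lightest fractional certificate of $\{\boldsymbol z\}$, found by linear programming. The lowest point $\boldsymbol z^*$ of $S^*$ under $w$ is a pivot, and
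$$|x^{\boldsymbol z^*}|\le\mathrm{OPT}.\tag{1}$$

## 4 LOW DIMENSIONAL ALGORITHM

Once a pivot is certified, each point above it can be certified by one more question. This costs $s-1$ questions, which may be far more than OPT. We show that for $d\le4$, constant-size groups of questions capture all possible sharing, up to a constant factor.

### 4.1 Links

**Definition 2.** A *link* is a set $F$ of at most 34 pairs. It *joins* $\boldsymbol t$ to $\boldsymbol z$ if $\boldsymbol t\in\mathrm{Top}(v)$ for every ranking $v$ that agrees with $w$ on $F$ and has $\boldsymbol z\in\mathrm{Top}(v)$.

There are polynomially many links, and scanning $\Pi$ tells us which points each one joins.

A point $\boldsymbol t\in S^*$ can be safe for two reasons: the user prefers it to a certified pivot, or the user satisfies the unknown certificate $Q^*$. A link need not determine which reason applies. The next lemma shows that a few half-spaces force one of the two, for many points at once.

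**Lemma 3.** There is an absolute constant $c$ with the following property. Let $A_1,\dots,A_N$ and $G_1,\dots,G_M$ be open half-spaces of $\mathbb R^3$ with a common point, where repetitions are allowed and $R=\bigcap_iA_i$ is bounded. Then there are a family $\mathcal F$ of at most 34 of these half-spaces and a set $J$ of at least $M/(cN)$ indices such that
$$\textstyle\bigcap\mathcal F\subseteq\overline{G_j}\cup\overline R\qquad\text{for all }j\in J.$$

For $d=4$, the utility space is three-dimensional, and we obtain the following.

**Lemma 4.** Let $d\le4$. There are non-negative weights on the links, of total at most $c(\mathrm{OPT}+4)$, such that for every $\boldsymbol t\in S^*$ the links joining $\boldsymbol t$ to $\boldsymbol z^*$ have total weight at least 1.

### 4.2 Algorithm

For a pivot $\boldsymbol z$, consider the following program, with variables $\lambda_F\ge0$ for links $F$ and $y_{\boldsymbol t}\in[0,1]$ for $\boldsymbol t\in\mathrm{Top}(w)$:
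$$\sigma_{\boldsymbol z}=\min\sum_F\lambda_F\quad\text{subject to}\quad\sum_{\boldsymbol t}y_{\boldsymbol t}\ge s,\qquad y_{\boldsymbol t}\le\sum_{F\text{ joins }\boldsymbol t\text{ to }\boldsymbol z}\lambda_F.\tag{2}$$

**Algorithm 2: LINK**

1. For each $w\in\Pi$:
   - (a) Choose the pivot $\boldsymbol z$ minimizing $|x^{\boldsymbol z}|+\sigma_{\boldsymbol z}$, and an optimal solution $(\lambda,y)$ of (2).
   - (b) Call $\boldsymbol t$ *heavy* if $y_{\boldsymbol t}\ge1/2$, and *light* otherwise.
   - (c) Find $\ell=\lceil2\sigma_{\boldsymbol z}\rceil$ links $F_1,\dots,F_\ell$ that together join at least $\sum_{\boldsymbol t\text{ light}}y_{\boldsymbol t}$ light points to $\boldsymbol z$.
   - (d) Let $S_w$ be any $s$ of the heavy points and these light points. Use the weighting $x^{\boldsymbol z}+2\sum_F\lambda_F\mathbf 1_F+\sum_i\mathbf 1_{F_i}$.
2. Run CERTIFY.

**Theorem 1.** For $d\le4$ and all $k$ and $s$, LINK is efficient and correct, and it asks $O(\mathrm{OPT}\log n)$ questions.

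## 5 HIGH DIMENSIONAL ALGORITHM

### 5.1 Algorithm

For general $d$, we use the following program, with $x\ge0$ and $y_{\boldsymbol t}\in[0,1]$ for $\boldsymbol t\in\mathrm{Top}(w)$:
$$\min|x|\quad\text{subject to}\quad\sum_{\boldsymbol t}y_{\boldsymbol t}\ge s,\qquad x(\mathrm{Dis}(v,w))\ge y_{\boldsymbol t}\ \text{ whenever }\boldsymbol t\notin\mathrm{Top}(v).\tag{3}$$

**Algorithm 3: PIVOT**

1. For each $w\in\Pi$:
   - (a) Choose the pivot $\boldsymbol z$ minimizing $|x^{\boldsymbol z}|$.
   - (b) Solve (3), and let $H=\{\boldsymbol t:y_{\boldsymbol t}\ge1/2\}$.
   - (c) If $|H|\ge s$, let $S_w$ be any $s$ points of $H$. Otherwise, extend $H$ to an $s$-set $S_w$ using points of $\{\boldsymbol p_1,\dots,\boldsymbol p_{s-1},\boldsymbol z\}$.
   - (d) Use the weighting $2x+x^{\boldsymbol z}$, plus weight 1 on $\{\boldsymbol t,\boldsymbol z\}$ for each added point $\boldsymbol t\ne\boldsymbol z$.
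2. Run CERTIFY.

**Theorem 2.** For every fixed $d$, PIVOT is efficient and correct, and it asks $O((\mathrm{OPT}+\min\{s-1,k-s\})\log n)$ questions.

**Corollary 1.** For every fixed $d$, PIVOT asks $O(\mathrm{OPT}\log n)$ questions when $s$ or $k-s$ is bounded by a constant.

### 5.2 Extension: A Shorter Output

The additive term disappears if the output may be somewhat smaller.

**Theorem 3.** For every fixed $d$ and rational $\varepsilon\in(0,1]$, an efficient algorithm returns at least $s-\varepsilon(k-s)$ points, all in the user's top-$k$, after $O(\varepsilon^{-1}\,\mathrm{OPT}(\mathcal D,k,s)\log n)$ questions.

## 6 HARDNESS IN FIVE DIMENSIONS

An instance of *Minimum Union* [15] is a family $E_0$ of subsets of a non-empty set $X_0$, together with an integer $1\le s\le|E_0|$. Let $\mu(j)$ be the smallest size of a union of $j$ members of $E_0$.

### 6.1 Construction

**Sites.** Let $(X,E)$ consist of five disjoint copies of $(X_0,E_0)$. Take a set $Y$ of $|X|$ further objects and five *anchors* $\theta_1,\dots,\theta_5$. Identify the members of $X$, $E$ and $Y$ and the anchors with distinct integers $1,\dots,L$, called *sites*. Do this so that $\theta_j$ and the elements and sets of copy $j$ form a block of consecutive integers. We still write $a\in e$ for membership in the set system.

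For $\boldsymbol u\in\mathcal U\subset\mathbb R^5$, let $P$ be the polynomial of degree at most 4 with $P(\theta_j)=u[j]$ for all $j$. Each value of $P$ is a linear form in $\boldsymbol u$, and so is the constant $1=\sum_ju[j]$. Lagrange's formula gives $|P|\le L^4$ at every site.

**Points.** Put $\delta=1/(100L^4)$ and $\Lambda=400L^8$. Number the following points $1,\dots,n$, row by row.

| Point | One for each | Signal $g_i(\boldsymbol u)$ | Utility |
|---|---|---|---|
| padding point | $b\in Y$ | $P(b)$ | $+\Lambda^ig_i$ |
| set point | $e\in E$ | $P(e)$ | $+\Lambda^ig_i$ |
| floor | (one in total) | $1$ | $-\Lambda^ig_i$ |
| riser | $a\in X$ | $P(a)$ | $-\Lambda^ig_i$ |
| faller | $(e,a)\in E\times X$ with $a\notin e$ | $P(e)+P(a)-3\delta$ | $+\Lambda^ig_i$ |

Each point is the coefficient vector of its utility. A common positive scaling and a common translation move the points into $(0,1]^5$ without changing any ranking. We argue with the utilities in the table.

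Since $|g_i|\le3L^4<\Lambda\delta$, the points have the following property.

> $(\star)$ If $|g_j(\boldsymbol u)|\ge\delta$, then point $j$ beats all earlier points when its utility is positive, and loses to all of them when its utility is negative.

Let $T$ consist of the padding points, set points and fallers, and put $k=|T|$. The user $\boldsymbol u_0=(\frac15,\dots,\frac15)$ has $P\equiv\frac15$. All of this user's signals are at least $\delta$, so the user's top-$k$ set is $T$.

Intuitively, a riser that jumps upward can push a set point $e$ out of the top-$k$. If the riser's element is not in $e$, a faller drops at the same time and cancels the push. Hence only the elements of $e$ need to be checked.

**Lemma 5.** For every user:

(i) there is a copy all of whose risers lose to the floor;

(ii) if the risers of all $a\in e$ lose to the floor, then the set point of $e$ is in the top-$k$.

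**Lemma 6.** In each of the following cases there is a user whose signals all have absolute value at least $\delta$, and whose negative signals are exactly those listed:

(a) any one faller;

(b) any set point $e$ and the riser of any $a\in e$;

(c) any padding point and any riser.

The listed faller, set point or padding point is outside this user's top-$k$.

### 6.2 Analysis

**Theorem 4.** The construction takes polynomial time and has $d=5$ and $k\ge5s$. It satisfies $\mathrm{OPT}\le5\mu(s)$, and every correct algorithm asks the user $\boldsymbol u_0$ at least
$$\min\{s/2,\ \mu(\lceil s/10\rceil)\}$$
questions. The same two bounds hold for a padded instance whose parameters $s',k'$ satisfy $s'=k'/2$.

Theorem 4 is unconditional. We combine it with two complexity assumptions.

The *Almost-Exponential Time Hypothesis (Almost-ETH)* states that for no $\gamma>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-\gamma}})$. Under it, Manurangsi [16, Theorem 1] proves the following for every $\varepsilon\in(0,1)$. Given an $N$-vertex graph and $\kappa\le N$, no polynomial-time algorithm distinguishes the case of a $\kappa$-clique from the case in which all $\kappa$-vertex subgraphs have edge density at most $2^{-(\log N)^{1-\varepsilon}}$.

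**Corollary 2.** Assume Almost-ETH, and fix $d\ge5$ and $\varepsilon\in(0,1)$. No efficient correct algorithm asks at most $2^{(\log n)^{1-\varepsilon}}\cdot\mathrm{OPT}$ questions on all inputs with $s=k/2$.

The *Hypergraph Dense versus Random conjecture* [15, Conjecture 1.5] concerns constants $r$ and $0<\beta<\alpha<r-1$, and a size $\kappa$ with $\kappa^{1+\beta}\le N^{(1+\alpha)/2}$. It states that no polynomial-time algorithm distinguishes, with high probability, the following $r$-uniform hypergraphs on $N$ vertices:

- a random one with edge probability $N^{\alpha-(r-1)}$;
- an adversarial one whose densest $\kappa$-vertex subhypergraph has average degree $\kappa^\beta$.

We need only $\alpha=r-\frac32$, $\beta=r-2$ and $\kappa=\lfloor N^{1/(8r^2)}\rfloor$, for arbitrarily large $r$.

**Corollary 3.** Assume this conjecture, and fix $d\ge5$, $C\ge1$ and $\varepsilon\in(0,1)$. No efficient correct algorithm asks $O((\mathrm{OPT}\log n)^C\,s^{1-\varepsilon})$ questions on all inputs with $s\le k/2$.

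**Remark.** The hard datasets use coordinates with $O(n\log n)$ bits. We claim no hardness for short coordinates, or for algorithms that may return a wrong answer.

## 7 CONCLUSION

With at most four attributes, an efficient algorithm comes within a factor $O(\log n)$ of the best questioning strategy for every dataset and output size. With any larger fixed number of attributes, this remains true for one of the top-$k$ tuples and for all of them. Under Almost-ETH, it fails for half of them. We leave open whether a constant ratio is possible for $d=3$ and $d=4$, and whether our guarantees can be obtained without listing all rankings.

## REFERENCES

[1] W. Wang, M. Xie, R. C.-W. Wong, and V. J. Wei, "Interactive top-k query."

[2] W. Wang, R. C.-W. Wong, and M. Xie, "Interactive search for one of the top-k," in *SIGMOD*, 2021.

[3] K. G. Jamieson and R. D. Nowak, "Active ranking using pairwise comparisons," in *NIPS*, 2011.

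[4] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *FOCS*, 2017.

[5] F. Cicalese, E. S. Laber, and A. M. Saettler, "Decision trees for function evaluation: Simultaneous optimization of worst and expected cost," *Algorithmica*, 2017.

[6] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa, "Near optimal Bayesian active learning for decision making," in *AISTATS*, 2014.

[7] F. Navidi, P. Kambadur, and V. Nagarajan, "Adaptive submodular ranking and routing," *Operations Research*, 2020.

[8] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," in *COLT*, 1995.

[9] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[10] G. Even, D. Rawitz, and S. Shahar, "Hitting sets when the VC-dimension is small," *Inf. Process. Lett.*, 2005.

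[11] T. Inamdar and K. Varadarajan, "On partial covering for geometric set systems," in *SoCG*, 2018.

[12] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

[13] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*, 1993.

[14] G. M. Ziegler, *Lectures on Polytopes*, 1995.

[15] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," in *SODA*, 2017; arXiv:1611.07866.

[16] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating Densest k-Subgraph," arXiv:1611.05991, version of October 2026.

[17] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[18] J. Matoušek, "Approximations and optimal geometric divide-and-conquer," *J. Comput. Syst. Sci.*, 1995.

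## APPENDIX A: PROOFS

**Proof of Lemma 1:** A ranking that agrees with $w$ on all questions asked produces the same run and the same output. By correctness, its top-$k$ contains that output. □

**Proof of Lemma 2:** Capping every weight at 1 preserves fractional certificates, so we may assume $\tau\le n^2$.

*The majority is a ranking.* For each pair, consider the convex set of vectors in $\mathcal U$ that strictly order it as the majority does. In step 3, each such set misses fewer than $|V|/B\le|V|/d$ of the vectors $\boldsymbol u_v$, $v\in V$. Hence any $d$ of the sets intersect. Since $\mathcal U$ has dimension $d-1$, Helly's theorem gives a common point. This point is a user with ranking $w$.

*Rounding.* We use the weighted $\varepsilon$-net theorem [17], [18], [9]. For fixed $d$, a finite weighted set in $\mathbb R^d$ and $B\ge2$, it gives in deterministic polynomial time a subset of size $O(B\log B)$ that meets every open half-space carrying at least a $1/B$ fraction of the weight.

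Let $x$ be the fractional certificate at $w$. If $|x|=0$, take $Q_w=\emptyset$. Otherwise, represent each pair by $\boldsymbol p-\boldsymbol q$, where $w$ prefers $\boldsymbol p$, and weight it by $x$. The set $\mathrm{Dis}(v,w)$ is cut out by the half-space $\{\boldsymbol r:\boldsymbol u_v\cdot\boldsymbol r<0\}$. If $S_w\not\subseteq\mathrm{Top}(v)$, this set has weight at least $1\ge|x|/B$, so the net meets it. Thus the net is a certificate, and the returned set is valid.

*Counting.* The user's ranking never leaves $V$. A question in step 2 multiplies $|V|$ by at most $1-1/B$, so there are at most $B\ln|\Pi|$ such questions. A failed test contains a minority answer, which multiplies $|V|$ by less than $1/B$. Hence there are at most $1+\log|\Pi|/\log B$ tests, each with $O(B\log B)$ questions. The total is $O(B\log|\Pi|+B\log B)=O((\tau+1)\log n)$. □

**Proof of Lemma 3:** If $M<4N$, take $\mathcal F=\{G_1\}$ and $J=\{1\}$. So let $M\ge4N$, and write $G_j=\{h_j>0\}$ with $h_j$ affine. Assume first that no four of the $N+M$ bounding planes share a point.

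*Step 1: a polytope that many $G_j$ cut only slightly.* Order the $G_j$ at random. Let $K_i$ be the intersection of $\overline R$ with the closures of the first $i$ of them. It is a simple 3-polytope with at most $N+i$ facets, and hence at most $2(N+i)$ vertices.

Condition on the set of the first $i$ half-spaces. A vertex of $K_i$ is new at step $i$ only if one of its three planes came last, which has probability at most $3/i$. For $N<i\le2N$, step $i$ therefore creates at most $6(N+i)/i\le12$ vertices in expectation. The polytope $K_N$ has at most $4N$ vertices, and a vertex is destroyed at most once. So steps $N+1,\dots,2N$ destroy at most $16N$ vertices in expectation.

Consequently, there are a step $i\le2N$ and an outcome $K=K_{i-1}$ such that the unused half-spaces cut off at most 16 vertices of $K$ on average. At least $M/2$ half-spaces are unused. By Markov's inequality, at least $M/4$ of them have
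$$|W_j|\le32,\qquad\text{where }W_j=\{\text{vertices of }K\text{ with }h_j<0\}.$$
If $W_j$ is empty, redefine it to consist of one vertex minimizing $h_j$ on $K$.

*Step 2: choosing $\mathcal F$.* The vertices of a polytope in an open half-space induce a connected subgraph of its graph. So each of these $W_j$ is connected, and is the vertex set of a walk with at most 62 steps. The graph of $K$ is cubic with at most $6N$ vertices, so there are at most $6N\cdot3^{63}$ such sets. Put $c=24\cdot3^{63}$. Then one set $W$ equals $W_j$ for all $j$ in a set $J$ of at least $M/(cN)$ indices.

Let $\mathcal F$ consist of the half-spaces whose facets in $K$ touch $W$. Adjacent vertices share two facets, so $|\mathcal F|\le3+31=34$.

*Step 3: the inclusion.* Let $j\in J$. If $W_j$ was redefined, its vertex also minimizes $h_j$ on the cone formed by its three half-spaces. Hence $\bigcap\mathcal F\subseteq\overline{G_j}$.

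Otherwise, let $\boldsymbol u\in\bigcap\mathcal F$ with $h_j(\boldsymbol u)<0$, and suppose that $\boldsymbol u\notin K$. The segment from a vertex of $W$ to $\boldsymbol u$ leaves $K$ at a point of some facet whose inequality $\boldsymbol u$ violates. Since $h_j<0$ on the whole segment, this facet has a vertex with $h_j<0$. Its half-space therefore belongs to $\mathcal F$, a contradiction. Thus $\boldsymbol u\in K\subseteq\overline R$.

*Step 4: degenerate inputs.* Take a sequence of generic perturbations of the $N+M$ half-spaces, tending to zero. Small perturbations keep the common point and keep $R$ bounded. Some choice of the index sets of $\mathcal F$ and $J$ occurs infinitely often, and we fix it.

Let $j\in J$, and let $\boldsymbol u\in\bigcap\mathcal F$ with $h_j(\boldsymbol u)<0$. These inequalities are strict, so they survive small perturbations. Hence $\boldsymbol u$ lies in every perturbed $\overline{A_i}$ far enough along the subsequence. In the limit, $\boldsymbol u\in\bigcap_i\overline{A_i}=\overline R$. □

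**Proof of Lemma 4:** We may assume $d=4$, and we identify the affine hull of $\mathcal U$ with $\mathbb R^3$. Associate with each pair the open half-space of vectors that order it as $w$ does. If this set is the whole space, use any open half-space containing $\overline{\mathcal U}$ instead. Users have no ties, so a user lies in the half-space, or equivalently in its closure, exactly when it agrees with $w$ on the pair.

Let the $A_i$ be the four half-spaces defining $\mathcal U$ together with those of $Q^*$, so that $N\le\mathrm{OPT}+4$. Write any rational probability distribution on $S^*$ as the uniform distribution on a list $\boldsymbol t_1,\dots,\boldsymbol t_M$ with repetitions. Let $G_j$ be the half-space of the pair $\{\boldsymbol t_j,\boldsymbol z^*\}$. If $\boldsymbol t_j=\boldsymbol z^*$, let it be any open half-space containing $\overline{\mathcal U}$. All these half-spaces contain $\boldsymbol u_w$.

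Apply Lemma 3, and let $F$ be the set of pairs underlying the members of $\mathcal F$. Members with no underlying pair contain $\mathcal U$. Suppose that $v$ agrees with $w$ on $F$ and has $\boldsymbol z^*\in\mathrm{Top}(v)$. Then $\boldsymbol u_v\in\bigcap\mathcal F$, and for each $j\in J$ there are two cases.

- If $\boldsymbol u_v\in\overline{G_j}$, then $v$ ranks $\boldsymbol t_j$ at least as high as $\boldsymbol z^*$.
- If $\boldsymbol u_v\in\overline R$, then $v$ agrees with $w$ on $Q^*$, so $S^*\subseteq\mathrm{Top}(v)$.

In both cases $\boldsymbol t_j\in\mathrm{Top}(v)$.

Thus, for every rational distribution on $S^*$, some link joins probability mass at least $1/(cN)$ to $\boldsymbol z^*$. A finite game with rational payoffs has rational optimal strategies. By the minimax theorem, some distribution on links therefore joins each point of $S^*$ with probability at least $1/(cN)$. Multiplying this distribution by $cN$ gives the weights. □

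**Proof of Theorem 1:** Fix $w$. The weights of Lemma 4, together with $y=\mathbf 1_{S^*}$, are feasible for (2) at $\boldsymbol z^*$. By (1), the chosen pivot has $|x^{\boldsymbol z}|+\sigma=O(\mathrm{OPT})$, where $\sigma=\sigma_{\boldsymbol z}>0$.

For step (c), draw $\ell$ links independently from the distribution $\lambda/\sigma$. A light point $\boldsymbol t$ is joined with probability at least
$$1-(1-y_{\boldsymbol t}/\sigma)^\ell\ge1-e^{-2y_{\boldsymbol t}}\ge y_{\boldsymbol t},$$
where the last inequality holds on $[0,\frac12]$ by concavity. The method of conditional expectations finds the required links in polynomial time. The heavy points and the joined light points number at least $\sum_{\boldsymbol t}y_{\boldsymbol t}\ge s$, so $S_w$ exists.

Now let $\boldsymbol t\in S_w\setminus\mathrm{Top}(v)$. If $\boldsymbol z\notin\mathrm{Top}(v)$, then $x^{\boldsymbol z}$ gives $\mathrm{Dis}(v,w)$ weight at least 1. Otherwise, $\mathrm{Dis}(v,w)$ meets every link that joins $\boldsymbol t$ to $\boldsymbol z$. For heavy $\boldsymbol t$, the second term of the weighting in step (d) then contributes at least $2y_{\boldsymbol t}\ge1$. For light $\boldsymbol t$, the third term contributes at least 1.

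The weighting is therefore a fractional certificate of weight at most $|x^{\boldsymbol z}|+34(4\sigma+1)=O(\mathrm{OPT})$. All programs have polynomial size, and Lemma 2 completes the proof. □

**Proof of Theorem 2:** The pair $(\mathbf 1_{Q^*},\mathbf 1_{S^*})$ is feasible for (3), so $|x|\le\mathrm{OPT}$. By (1), $|x^{\boldsymbol z}|\le\mathrm{OPT}$.

The weighting $2x$ certifies $H$. Since $\sum_{\boldsymbol t}(1-y_{\boldsymbol t})\le k-s$, at most $2(k-s)$ points of $\mathrm{Top}(w)$ lie outside $H$. Thus $|H|\ge s-(k-s)$, and at most $\min\{s-1,k-s\}$ points other than $\boldsymbol z$ are added.

If an added point $\boldsymbol t$ is outside $\mathrm{Top}(v)$, then either $\boldsymbol z$ is outside it too, or $v$ reverses the pair $\{\boldsymbol t,\boldsymbol z\}$. Hence step (d) gives a fractional certificate of weight at most $3\,\mathrm{OPT}+\min\{s-1,k-s\}$. Apply Lemma 2. □

**Proof of Corollary 1:** The additive term in Theorem 2 is $O(1)$, and $\mathrm{OPT}\ge1$. □

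**Proof of Theorem 3:** Solve (3), and take $S_w=\{\boldsymbol t:y_{\boldsymbol t}\ge\varepsilon/(1+\varepsilon)\}$. This set has the fractional certificate $(1+1/\varepsilon)x$, of weight at most $2\,\mathrm{OPT}/\varepsilon$. Every other point of $\mathrm{Top}(w)$ has $1-y_{\boldsymbol t}>1/(1+\varepsilon)$, so there are at most $(1+\varepsilon)(k-s)$ of them. Thus $|S_w|\ge s-\varepsilon(k-s)$. Apply Lemma 2. □

**Proof of Lemma 5:** (i) Extend each of the five blocks by $1/2$ on both sides, to obtain five disjoint open intervals. The polynomial $P$ is non-zero and has at most four complex roots. So some interval, say that of block $j$, contains the real part of no root. Since $P(\theta_j)>0$, the polynomial is positive on this interval.

Let $a$ be a site of block $j$, and let $\theta$ be an anchor with $P(\theta)\ge1/5$. Every root $\zeta$ has $|a-\zeta|\ge1/2$, and hence
$$|\theta-\zeta|\le|a-\zeta|+L-1\le2L\,|a-\zeta|.$$
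Multiplying over the roots gives $P(a)\ge\frac15(2L)^{-4}\ge\delta$. By $(\star)$, every riser of copy $j$ loses to the floor.

(ii) Let $\boldsymbol t$ be the set point of $e$. By $(\star)$, the floor loses to $\boldsymbol t$. The rank of $\boldsymbol t$ is therefore
$$k-\#\{\text{points of }T\text{ below }\boldsymbol t\}+\#\{\text{risers above }\boldsymbol t\}.$$

If $P(e)\ge\delta$, all $|X|$ padding points are below $\boldsymbol t$ by $(\star)$. There are only $|X|$ risers, so the rank is at most $k$.

If $P(e)<\delta$, consider a riser $a$ above $\boldsymbol t$. It beats the floor, so $a\notin e$ by assumption, and $P(a)<\delta$ by $(\star)$. The faller $(e,a)$ thus exists and has signal below $-\delta$. By $(\star)$, it is below $\boldsymbol t$. Distinct risers give distinct fallers, so the rank is again at most $k$. □

**Proof of Lemma 6:** Let $\xi$ and $a$ be distinct sites that are not anchors. Put
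$$P_0(t)=(t-\xi)^2(t-a)^2/Z,\qquad P^\pm=(1\mp5\delta)P_0\pm\delta,$$
where $Z\le5L^4$ is chosen so that the values of $P_0$ at the anchors sum to 1.

At $\xi$ and $a$, we have $P^\pm=\pm\delta$. At every other site, $P_0\ge20\delta$, and so $P^\pm\ge9\delta$. The anchor values of $P^\pm$ are thus positive and sum to 1, so $P^\pm$ comes from a vector of $\mathcal U$.

For (a), use $P^+$, where $(\xi,a)$ is the given faller. Its signal is $-\delta$. Every other faller involves a third site and has signal at least $7\delta$. All remaining signals are at least $\delta$. The given faller loses to the floor and to the other $k-1$ points of $T$.

For (b) and (c), use $P^-$, where $\xi$ is the site of the given set point or padding point, and $a$ is the site of the given riser. Both have signal $-\delta$. There is no faller $(\xi,a)$, so every faller has signal at least $9\delta-\delta-3\delta=5\delta$. All remaining signals are at least $\delta$. The point of $\xi$ has negative utility, while the riser and the other $k-1$ points of $T$ have positive utility.

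In every case, $(\star)$ rules out ties, so the vector is a user. □

**Proof of Theorem 4:** There are $O(L^2)$ points, each of polynomial bit length. They are distinct because $\boldsymbol u_0$ has no ties. Also, $k\ge|E|\ge5s$.

*Upper bound.* Fix $s$ members of $E_0$ whose union has size $\mu(s)$. In each copy, compare the floor with the riser of every element of this union. By Lemma 5(i), the floor wins all of these comparisons in some copy. By Lemma 5(ii), the $s$ chosen set points of any such copy form a valid output.

*Lower bound.* Suppose that a correct algorithm asks $\boldsymbol u_0$ exactly $q$ questions and returns $S\subseteq T$. Say that a question *probes* the later-numbered of its two points. By $(\star)$, a user from Lemma 6 answers a question as $\boldsymbol u_0$ does unless the probed point has a negative signal.

Let $X'$ be the set of elements whose risers are probed, so $|X'|\le q$. If $X'=X$, then $q\ge|X_0|\ge\mu(\lceil s/10\rceil)$.

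Otherwise, consider an unprobed point of $S$. By Lemma 1 and Lemma 6(a), it is not a faller. By Lemma 6(c), applied with an unprobed riser, it is not a padding point. So it is the set point of some $e$, and Lemma 6(b) gives $e\subseteq X'$.

If $q<s/2$, more than $s/2$ points of $S$ are unprobed. At least $\lceil s/10\rceil$ of them belong to one copy, and their sets lie in $X'$. Hence $q\ge\mu(\lceil s/10\rceil)$.

*Padding.* Before normalizing, add $k-2s$ points with distinct constant utilities above all others. Put $s'=k-s$ and $k'=2(k-s)$. Questions involving a new point have known answers. The new top-$k'$ consists of the new points and the old top-$k$. Any valid output therefore contains at least $s$ points of the old top-$k$, and any $s$ such points extend to a valid output. Both bounds carry over. □

**Proof of Corollary 2:** Take an instance of the problem in [16] with parameter $\varepsilon/2$, and put $\rho=2^{(\log N)^{1-\varepsilon/2}}$. We may assume that $N$ is large, $\kappa\ge2$, and the graph has at least $s=\binom\kappa2\ge\kappa^2/4$ edges. Apply the padded construction to the family of edges, so that $n=N^{O(1)}$.

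If there is a $\kappa$-clique, then $\mathrm{OPT}\le5\kappa$.

In the other case, the presence of an edge forces $\rho\le\kappa^2$, so $s/2\ge\kappa\sqrt\rho/8$. Let $M=\max\{\kappa,\mu(\lceil s/10\rceil)\}$. Some $M$ vertices span at least $s/10$ edges. Averaging over their $\kappa$-subsets shows that they span at most $\binom M2/\rho$ edges. Thus $M\ge\kappa\sqrt{\rho/20}>\kappa$, and so $M=\mu(\lceil s/10\rceil)$. By Theorem 4, every correct algorithm asks $\boldsymbol u_0$ at least $\kappa\sqrt\rho/8$ questions.

For large $N$, we have $5\kappa\cdot2^{(\log n)^{1-\varepsilon}}<\kappa\sqrt\rho/8$. Simulating the supposed algorithm on $\boldsymbol u_0$ and counting its questions would distinguish the two cases in polynomial time. □

**Proof of Corollary 3:** Choose an integer $r$ with $r-1>2C/\varepsilon$, and take $\alpha$, $\beta$ and $\kappa$ as in Section 6.2. Put $s=\lfloor\kappa^{r-1}/r\rfloor\le N^{1/(8r)}$. Declare a hypergraph with fewer than $s$ edges to be random. Otherwise, apply the unpadded construction to its edges. Then $s\le k/5$ and $\log n=O(\log s)$.

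In the dense case, $\mu(s)\le\kappa$, so $\mathrm{OPT}=O(s^{1/(r-1)})$. The supposed algorithm asks $O(s^{1-\varepsilon/2}\log^Cs)=o(s)$ questions.

In the random case, each edge is present with probability $N^{-1/2}$. For $1\le M\le s$, the probability that some $M$ vertices span at least $4M$ edges is at most
$$N^M(M^r)^{4M}N^{-2M}=(M^{4r}/N)^M\le N^{-M/2}.$$
These probabilities sum to $o(1)$. So with high probability $\mu(\lceil s/10\rceil)\ge s/40$, and the algorithm asks $\boldsymbol u_0$ at least $s/40$ questions. Counting the questions would distinguish the two cases, contrary to the conjecture. □
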